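# Exactly Unbiased Least Squares on a Randomly Sparsified Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delete each entry of a full-rank $n\times p$ design independently with probability $1-\theta$. Least squares on the remainder is biased when the columns are correlated, whether or not the surviving entries are divided by $\theta$. We show that other values for these entries, computed from the full design, remove the bias exactly. Let $h$ be the largest leverage score, let $\eta\in(0,1]$, and suppose $\theta\ge C\eta^{-3}h\log^5(3n/\delta)$. With probability $1-\delta$ there are values for which least squares is unbiased and each coefficient has at most $(1+\eta)^2/\theta$ times its full-data variance. No condition number enters, and the factor $1/\theta$ is sharp for orthogonal designs. Among sequences of designs with $h\log^5n\to0$, we characterize those for which the average factor can be brought to $1$ at every fixed $\theta$. For designs with a density and $p,\,n/p\to\infty$, the sharp threshold for unbiased values to exist is $\theta=p/n$.

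## 1 Notation

Let $\mathbf X$ be a fixed $n\times p$ matrix of rank $p$ with rows $x_i$. We observe $Y=\mathbf X\beta^*+\epsilon$, where $\mathbb E\epsilon=0$ and $\mathrm{Var}(\epsilon)=\sigma^2I$. Write

$$\Omega=(\mathbf X^T\mathbf X)^{-1},\qquad D=\mathrm{diag}(\Omega),\qquad \Gamma=D^{-1/2}\Omega D^{-1/2},\qquad h=\max_i x_i^T\Omega x_i\ge \frac pn .$$

Thus $\Gamma$ is the correlation matrix of the full-data least squares estimates. The mask $Z$ has iid $\mathrm{Ber}(\theta)$ entries and is independent of $\epsilon$. Put $S_i=\{j:Z_{ij}=1\}$ and $\tau=(1-\theta)/\theta$. A **filling** is a matrix $\mathbf W$, with rows $w_i$, that vanishes wherever $Z$ does. For a filling of rank $p$ we study

$$\widehat\beta=(\mathbf W^T\mathbf W)^{-1}\mathbf W^TY .$$

The note on sparsified regression that prompted this paper analyzes two fillings, $\theta^{-1}\mathbf X\circ Z$ and $\mathbf X\circ Z$, and discusses which normalization is better. Both of its error bounds (Theorems 6 and 8 there) contain a bias term that does not decay with $n$. This is unavoidable. For rows with second moment $\Sigma$, the second estimator converges to $(\theta\Sigma+(1-\theta)\mathrm{diag}\,\Sigma)^{-1}\Sigma\beta^*$, and the first converges to $\theta$ times this. We keep the mask and the estimator, and ask:

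> Is there a filling with no bias at all, and how small can its variance be?

Our fillings depend on all of $\mathbf X$ but not on $Y$. They compress a known design for use with any number of responses. They are not a method for missing data, and we claim no speedup for a single regression.

I have not found this question in the literature. The closest work obtains unbiasedness by other means. Li, Yu, Li and Meng (*Core-elements*, arXiv:2206.10240) keep large entries $\mathbf X^*$ and use $(\mathbf X^{*T}\mathbf X)^{-1}\mathbf X^{*T}Y$, which is not the least squares fit on the sparse matrix. Dokmanić and Gribonval (arXiv:1706.08701) sparsify a generalized inverse. Row subsampling, such as the volume sampling of Dereziński and Warmuth, needs a mask made of whole rows. Section 5 gives designs on which our estimator improves on every unweighted or weighted row selection, and on every equally sparse left inverse, by a factor approaching $1/\theta$.

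**Assumption (A).** We have $\eta,\lambda\in(0,1]$ and $\delta\in(0,1)$. With $\ell=\log(3n/\delta)$ and a large absolute constant $C_0$,

$$\theta\ \ge\ C_0\,\frac{h\,\ell^5}{\eta^2\lambda}.$$

Below, $C$ denotes absolute constants that do not depend on $C_0$. An event is *negligible* if its probability is at most $2pe^{-10\ell}$. We use two bounds for independent random matrices $F_i$ of size at most $p\times p$ with $\|F_i\|\le L$ (Tropp, *An Introduction to Matrix Concentration Inequalities*, Theorems 5.1.1 and 6.1.1).

- **Chernoff.** If $F_i\succeq0$ and $\sum\mathbb EF_i\succeq\mu I$, then $\mathbb P(\lambda_{\min}(\sum F_i)\le(1-t)\mu)\le pe^{-t^2\mu/2L}$ for $t\in(0,1)$.
- **Bernstein.** If $\sum\mathbb EF_iF_i^T$ and $\sum\mathbb EF_i^TF_i$ have norm at most $v$, then $\|\sum(F_i-\mathbb EF_i)\|\le C(\sqrt{v\ell}+L\ell)$ outside a negligible event.

## 2 Decomposition

Averaging over the noise gives

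$$\mathbb E\|\widehat\beta-\beta^*\|^2=\|(\mathbf W^T\mathbf W)^{-1}\mathbf W^T\mathbf X\beta^*-\beta^*\|^2+\sigma^2\,\mathrm{tr}(\mathbf W^T\mathbf W)^{-1}.$$

The first term vanishes for all $\beta^*$ if and only if

$$\mathbf W^T\mathbf W=\mathbf W^T\mathbf X. \tag{1}$$

We call a filling **exact** if it has rank $p$ and satisfies (1). Equation (1) is a sample version of the Berkson error condition. It says that $\mathbf W$ is the orthogonal projection of $\mathbf X$ onto the column space of $\mathbf W$, so it implies $\mathbf W^T\mathbf W\preceq\mathbf X^T\mathbf X$. We must solve these $p^2$ quadratic equations on the mask while keeping $\mathbf W^T\mathbf W$ large.

Let $S$ have the law of $S_i$, and let $P_S$ be the coordinate projection onto $S$. For $A\succ0$, let $Q_S=Q_S(A)$ be $(A_{SS})^{-1}$ padded with zeros, and define

$$K(A)=\mathbb E\,Q_S(A)\succ0 .$$

We have $Q_SAQ_S=Q_S$ and $\|A^{1/2}Q_SA^{1/2}\|\le1$. Also $A\preceq cA'$ implies $K(A)\succeq K(A')/c$.

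Our starting point is the filling

$$w_i^\circ=Q_{S_i}(\Omega)\,\Omega x_i. \tag{2}$$

Its nonzero entries are the $i$th residuals from regressing the columns in $S_i$ on the columns outside $S_i$. It minimizes $\|(\mathbf W-\mathbf X)\Omega^{1/2}\|_F$. Adjustments of this kind appear in Hassibi and Stork's Optimal Brain Surgeon and in Jhurani's sparsification method (arXiv:1304.7049).

For this filling, both sides of (1) have expectation $K(\Omega)$. However, (1) need not hold for the realized mask, and $Q_S(\Omega)$ can be enormous on rare sets $S$. We will regularize (2) and then correct it, using the following lemma.

**Lemma 1.** *Let $A\succ0$, $v_j=e_j-Q_{S\setminus j}Ae_j$ and $s_j=v_j^TAv_j$. Then $\lambda_{\min}(A)\le s_j\le A_{jj}$, and*

*(a) $\mathbb E\,[Q_S(A+\tau\,\mathrm{diag}(s))]=I$;*

*(b) $K(A)^{-1}\preceq A+\tau\,\mathrm{diag}(A)$;*

*(c) $(K(A)^{-1})_{jj}\le A_{jj}+\tau\,\mathbb Es_j$.*

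**N.B.** Part (b) is due to Qu, Richtárik, Takáč and Fercoq (arXiv:1502.02268, Lemma 2).

*Proof.* The vector $v_j$ is the $A$-orthogonal residual of $e_j$ on the coordinates in $S\setminus j$, and its $j$th entry is $1$. This gives the bounds on $s_j$. Both $v_j$ and $s_j$ are independent of $z_j=1\{j\in S\}$. Block inversion gives $Q_{S\cup j}=Q_{S\setminus j}+v_jv_j^T/s_j$, so

$$Q_Se_j=z_jv_j/s_j,\qquad Q_SAe_j=e_j-(1-z_j)v_j. \tag{3}$$

Hence the $j$th column of $Q_S(A+\tau\,\mathrm{diag}(s))$ is $e_j+(z_j/\theta-1)v_j$. This proves (a).

Now let $w$ be any random vector supported on $S$, with mean $y$, and put $g=K(A)^{-1}y$. Since $g^Tw=(Q_Sg)^TAw$, Cauchy–Schwarz gives $(g^Ty)^2\le g^TK(A)g\cdot\mathbb Ew^TAw$. Therefore $y^TK(A)^{-1}y\le\mathbb Ew^TAw$. Taking $w=P_Sy/\theta$ gives (b), and taking $w=e_j+(z_j/\theta-1)v_j$ gives (c). □

## 3 Bias

Assume (A) in this section and the next. We fill most rows by a regularized form of (2), and use small reserved batches to cancel the error in (1). Using fresh batches to shrink an error geometrically is Gross's golfing scheme (arXiv:0910.1879). Here the equations are quadratic, so each correction creates a new error, and we need a norm in which that error stays small.

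Put $T=\lceil\log_2(16p)\rceil$ and $\alpha=\eta/(16(T+1))$. Then $\alpha\ge\eta/(96\ell)$.

**Lemma 2.** *The rows can be partitioned into batches $\mathcal B_0,\dots,\mathcal B_{T+1}$ whose Gram matrices satisfy $\mathbf X_0^T\mathbf X_0\succeq(1-\eta/4)\mathbf X^T\mathbf X$ and $\mathbf X_t^T\mathbf X_t\succeq\alpha\mathbf X^T\mathbf X$ for $t\ge1$.*

*Proof.* Independently send each row to each batch $t\ge1$ with probability $2\alpha$, and to $\mathcal B_0$ with the remaining probability $1-\eta/8$. Apply Chernoff to the vectors $\Omega^{1/2}x_i$. The failure probability is at most $pe^{-\eta^2/256h}+(T+1)pe^{-\alpha/4h}$, which is less than $1$ by (A). □

Fix this partition before drawing the mask. Multiplying $\mathbf X$ and $\mathbf W$ on the right by a positive diagonal matrix $\Lambda$ preserves exactness and $h$. It conjugates both $\mathbf W^T\mathbf W$ and $K(\Omega+\lambda D)$ by $\Lambda$. So we may assume that $\Omega_0=(\mathbf X_0^T\mathbf X_0)^{-1}$ has unit diagonal. Put

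$$H=\Omega_0^{1/2},\qquad u_i=Hx_i,\qquad G_t=\sum_{i\in\mathcal B_t}u_iu_i^T .$$

Then

$$\|H\|\le\sqrt p,\qquad \|u_i\|^2\le2h,\qquad G_0=I,\qquad \alpha I\preceq G_t\preceq 2I .$$

The **defect** of a set of filled rows is $\sum_i w_i(Hw_i-u_i)^T$. The defect of all the rows is $(\mathbf W^T\mathbf W-\mathbf W^T\mathbf X)H$, so our goal is to make it zero. We measure defects in the norm

$$N(R)=\max\Big\{\|HR\|,\ \ \theta^{-1/2}\|R\|,\ \ \theta^{-1}\max_j\|R^Te_j\|\Big\}.$$

**Lemma 3.** *Let $(S_i,\Pi_i)$, $i\in\mathcal B_t$, be iid, where $\Pi_i$ is a $p\times p$ matrix whose rows outside $S_i$ vanish. Suppose $\|\Pi_i\|\le a$ and $\|H\Pi_i\|\le\min(a,2)$. Fill the batch by $w_i=\Pi_iu_i$, and let $F$ be its defect. Then*

$$\mathbb EF=\mathbb E[\Pi_i G_t\Pi_i^T]H-\mathbb E[\Pi_i]G_t ,$$

*and outside $p+2$ negligible events, $N(F-\mathbb EF)\le Ca\sqrt{h\ell/\theta}$.*

*Proof.* The formula for the mean is immediate. Put $y_i=(H\Pi_i-I)u_i$, so that $\|y_i\|^2\le18h$ and $\sum\mathbb Ey_iy_i^T\preceq18I$.

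For $V\in\{I,H\}$ we have $\|Vw_i\|^2\le2a^2h$ and $\sum\mathbb E\,Vw_iw_i^TV\preceq2a^2I$. Bernstein applies to $VF=\sum Vw_iy_i^T$ with $L=6ah$ and $v=36a^2h$. Since $h\ell\le\theta$, it gives $\|V(F-\mathbb EF)\|\le Ca\sqrt{h\ell}$.

Row $j$ of $\Pi_i$ vanishes with probability at least $1-\theta$, so $\sum_i\mathbb Ew_{ij}^2\le2\theta a^2$. Bernstein applies to row $j$ of $F$ with $L=6ah$ and $v=36\theta a^2h$. It bounds the deviation of that row by $Ca\sqrt{\theta h\ell}$. □

Next we write an arbitrary defect, up to a small error, as the mean of a bounded matrix supported on $S$.

**Lemma 4.** *If $N(R)=r$, there is a matrix $\Pi(S)$, whose rows outside $S$ vanish, such that*

$$\|\Pi(S)\|,\ \|H\Pi(S)\|\le C\sqrt\ell\,r\quad\text{for every }S,\qquad N(R-\mathbb E\Pi(S))\le r/8 .$$

*Proof.* Apply Lemma 1(a) with $A=\Omega_0+I$. The matrix $\Pi^0=Q_S(A+\tau\,\mathrm{diag}(s))R$ has mean $R$. Here $s_j\le2$, $\|A^{1/2}Q_S\|^2=\|Q_S\|\le1$ and $\|A^{1/2}R\|\le2r$. Hence

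$$\|A^{1/2}\Pi^0\|\le2r+\frac2\theta\|P_SR\|\le\frac{4r}{\sqrt\theta}. \tag{4}$$

The matrix $R^TP_SR$ is a sum of independent terms, one for each row of $R$. Its mean has norm at most $\theta^2r^2$, and Bernstein applies with $L=\theta^2r^2$ and $v=\theta^4r^4$. So $\|P_SR\|\le C\sqrt\ell\,\theta r$ outside a negligible family of sets $S$.

Put $\Pi=0$ on that family and $\Pi=\Pi^0$ elsewhere. The first inequality in (4) gives both norm bounds, since $A\succeq I$ and $A\succeq H^2$. The second, together with $\theta\ge1/n$, gives

$$N(R-\mathbb E\Pi)\le\theta^{-1}\|A^{1/2}(R-\mathbb E\Pi)\|\le4r\theta^{-3/2}\cdot2pe^{-10\ell}\le r/8. \qquad\square$$

**Lemma 5.** *There is an absolute constant $c\in(0,1]$ with the following property. Let $1\le t\le T$. Condition on the batches before $t$, and suppose their total defect $R$ has $r=N(R)\le c\alpha/\ell$. Then $\mathcal B_t$ can be filled so that, outside $p+2$ negligible events, the new total defect has $N$-norm at most $r/2$.*

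*Proof.* Take $\Pi=\Pi(S)$ from Lemma 4, and let $b=C\sqrt\ell\,r$ be the bound given there. Use Lemma 3 with $\Pi_i=\Pi(S_i)G_t^{-1}$ and $a=b/\alpha$, which is at most $1$ for small $c$. The batch defect $F$ has mean

$$\mathbb EF=MH-\mathbb E\Pi,\qquad M=\mathbb E[\Pi G_t^{-1}\Pi^T].$$

We bound the three parts of $N(MH)$. First, $\|HMH\|\le b^2/\alpha$. Second, $\Pi\Pi^T\preceq b^2P_S$ gives $\|M\|\le\theta b^2/\alpha$, and therefore

$$\|MH\|\le\|M\|^{1/2}\|HMH\|^{1/2}\le\sqrt\theta\,b^2/\alpha .$$

Third, row $j$ of $\Pi G_t^{-1}\Pi^TH$ has norm at most $b^2/\alpha$ and vanishes unless $j\in S$. So row $j$ of $MH$ has norm at most $\theta b^2/\alpha$.

Thus $N(MH)\le b^2/\alpha$, and

$$N(R+F)\le N(R-\mathbb E\Pi)+N(MH)+N(F-\mathbb EF)\le r\left(\frac18+\frac{C\ell r}{\alpha}+\frac{C\ell}{\alpha}\sqrt{\frac h\theta}\right).$$

The second term in parentheses is at most $Cc$. By (A), the third is at most $C/\sqrt{C_0}$. Choose $c$ small and $C_0$ large. □

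A sufficiently small defect can be cancelled exactly. The next lemma is deterministic. It holds for any $H\succ0$, with $u_i=Hx_i$, and does not use (A).

**Lemma 6.** *Let $\mathcal B$ be a set of rows such that $B_j=\sum_{i\in\mathcal B}Z_{ij}u_iu_i^T\succeq\kappa^{-1}I$ for every $j$. If $\|R\|_F\le1/(8\kappa\|H\|)$, then $\mathcal B$ has a filling with defect $-R$.*

*Proof.* For a $p\times p$ matrix $M$, define a filling $\mathcal L(M)$ of $\mathcal B$ by

$$\mathcal L(M)_{ij}=Z_{ij}\,e_j^TMB_j^{-1}u_i .$$

Its rows satisfy $\sum w_iu_i^T=M$, and

$$\|\mathcal L(M)\|_F^2=\sum_je_j^TMB_j^{-1}M^Te_j\le\kappa\|M\|_F^2 .$$

Its defect is $-R$ precisely when $M=R+\mathcal L(M)^T\mathcal L(M)H$. The right side maps the Frobenius ball of radius $2\|R\|_F$ into itself, with Lipschitz constant at most $4\kappa\|H\|\|R\|_F\le1/2$. So it has a fixed point. □

### 3.1 Assembling the filling

Let $A=\Omega_0+\lambda I$, and let $\xi_i$ be independent uniform signs. Fill the main batch by

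$$w_i=\Pi_iu_i,\qquad \Pi_i=Q_{S_i}(A)\,(H+\xi_i\sqrt\lambda\,I),\qquad i\in\mathcal B_0 . \tag{5}$$

Regularized block inverses are also used by Dereziński, Needell, Rebrova and Yang in their analysis of Kaczmarz methods. Regularization alone would destroy the equality of expectations in (1), and the signs restore it:

$$\mathbb E\Pi_i=K(A)H,\qquad \mathbb E\Pi_i\Pi_i^T=\mathbb E\,Q_S(H^2+\lambda I)Q_S=K(A). \tag{6}$$

Since $(H\pm\sqrt\lambda I)^2\preceq2A$, we also have

$$\|H\Pi_i\|\le\|A^{1/2}\Pi_i\|\le\sqrt2,\qquad\|\Pi_i\|\le\sqrt{2/\lambda}. \tag{7}$$

**Theorem 7.** *Under (A), outside $19p^2$ negligible events, (5) extends to a filling that satisfies (1).*

*Proof.* By (6) and $G_0=I$, the defect of $\mathcal B_0$ has mean zero. Lemma 3 and (7) bound its $N$-norm by $C\sqrt{h\ell/(\theta\lambda)}$, which is at most $c\alpha/\ell$ by (A).

Apply Lemma 5 to $\mathcal B_1,\dots,\mathcal B_T$ in turn. The resulting defect has $N(R)\le2^{-T}\alpha\le\alpha/(16p)$. Hence

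$$\|R\|_F\le\sqrt p\,\theta N(R)\le\frac{\alpha\theta}{16\sqrt p}.$$

By Chernoff, each matrix $B_j$ of the last batch satisfies $B_j\succeq(\alpha\theta/2)I$, except on an event of probability $pe^{-\alpha\theta/16h}$, which is negligible. Lemma 6 with $\kappa=2/(\alpha\theta)$ then cancels $R$.

We have excluded $(T+1)(p+2)+p\le19p^2$ negligible events. □

## 4 Variance

The correction batches can only increase $\mathbf W^T\mathbf W$, so it suffices to study the main batch.

**Theorem 8.** *Under (A), outside one negligible event, every filling that extends (5) satisfies*

$$\mathbf W^T\mathbf W\succeq(1+\eta)^{-1}K(\Omega+\lambda D).$$

*Proof.* Write $K=K(A)$. By (6), $\sum_{i\in\mathcal B_0}\mathbb Ew_iw_i^T=K$. By Lemma 1(b) and (7),

$$w_i^TK^{-1}w_i\le w_i^TAw_i+2\tau\|w_i\|^2\le4h\Big(1+\frac{2\tau}\lambda\Big)\le\frac{8h}{\theta\lambda}.$$

Apply Chernoff to the vectors $K^{-1/2}w_i$. It gives $\mathbf W^T\mathbf W\succeq(1-\eta/4)K$, except on an event of probability $pe^{-\eta^2\theta\lambda/256h}$, which is negligible.

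Lemma 2 gives $A\preceq(\Omega+\lambda D)/(1-\eta/4)$, so $K\succeq(1-\eta/4)K(\Omega+\lambda D)$. Finally, $(1-\eta/4)^2\ge1/(1+\eta)$. □

## 5 Least Squares Result

For an exact filling, define the variance inflation factors and their average by

$$\nu_j=\frac{\mathrm{Var}(\widehat\beta_j)}{\sigma^2\Omega_{jj}}\ge1,\qquad \bar\nu=\frac1p\sum_j\nu_j .$$

Let $d(\gamma)=\mathrm{tr}\,\Gamma(\Gamma+\gamma I)^{-1}$ be the effective dimension of $\Gamma$.

**Theorem 9.** *Under (A), with probability at least $1-\delta$ the mask has an exact filling for which*

$$\mathrm{Var}(\widehat\beta)\ \preceq\ (1+\eta)\,\sigma^2K(\Omega+\lambda D)^{-1}\ \preceq\ (1+\eta)\,\sigma^2\Big(\Omega+\frac{1-\theta+\lambda}{\theta}D\Big). \tag{8}$$

*For this filling, $\mathbb E\widehat\beta=\beta^*$ for every $\beta^*$, and*

$$\max_j\nu_j\le\frac{(1+\eta)(1+\lambda)}\theta,\qquad \bar\nu\le(1+\eta)\Big(1+\frac\lambda\theta+\frac{2\,d(\lambda/\theta)}{\theta^2p}\Big). \tag{9}$$

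**N.B.** The abstract takes $\lambda=\eta$. The source note's matrix $\Sigma+\tau\,\mathrm{diag}(\Sigma)$, which causes the bias there, reappears in (8) with $\Omega$ in place of $\Sigma$. It now affects only the variance.

*Proof.* Theorems 7 and 8 exclude at most $20p^2$ negligible events, of total probability at most $40p^3(\delta/3n)^{10}\le\delta$. Theorem 8 shows that $\mathbf W$ has rank $p$ and gives the first inequality in (8). Lemma 1(b) gives the second, whose diagonal is the first bound in (9).

For the second bound in (9), rescale so that $\Omega=\Gamma$, and apply Lemma 1 to $A=\Gamma+\lambda I$. Part (c) gives

$$(K(A)^{-1})_{jj}\le1+\lambda/\theta+\tau\,\mathbb E(s_j-\lambda).$$

We bound the last term by a leave-one-out argument, as in the analysis of uniform sampling by Cohen, Lee, Musco, Musco, Peng and Sidford. By (3) and $\lambda\le s_j\le2$,

$$\mathrm{tr}(\Gamma Q_S)=|S|-\lambda\,\mathrm{tr}\,Q_S=\sum_jz_j\frac{s_j-\lambda}{s_j}\ge\frac12\sum_jz_j(s_j-\lambda).$$

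The left side equals $\mathrm{tr}f(\Gamma^{1/2}P_S\Gamma^{1/2})$ for the concave function $f(x)=x/(x+\lambda)$. By Jensen's inequality its mean is at most $\mathrm{tr}f(\theta\Gamma)=d(\lambda/\theta)$. Since $z_j$ is independent of $s_j$, we get $\sum_j\mathbb E(s_j-\lambda)\le2d(\lambda/\theta)/\theta$. Now use $\tau\le1/\theta$. □

Keeping a fraction $\theta$ of whole rows gives expected Gram matrix $\theta\mathbf X^T\mathbf X$, corresponding to inflation $1/\theta$. The first bound in (9) matches this up to the factor $(1+\eta)(1+\lambda)$. The second can be far smaller.

**Example.** Fix $\theta$ and let $p\to\infty$, with $n\ge p^2$ a power of two. Let $U$ consist of $p$ columns of a Hadamard matrix, scaled to have entries $\pm n^{-1/2}$. Let $O$ be orthogonal with first column $v=p^{-1/2}\mathbf 1$. Put

$$\Gamma=(1-p^{-2})\mathbf 1\mathbf 1^T+p^{-2}I,\qquad \mathbf X=UO^T\Gamma^{-1/2}.$$

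The covariates nearly sum to zero. Here $\Omega=\Gamma$, $h=p/n$, and $d(\gamma)=O(1)$ for each fixed $\gamma$. Taking $\delta=1/n$ and letting $\eta,\lambda\to0$ slowly, Theorem 9 gives $\bar\nu\to1$.

Now let $a^TY$ be any unbiased estimator of $\beta_j^*$ that reads at most $\theta n$ responses, so that $a^T\mathbf X=e_j^T$. We have $\Gamma^{1/2}e_j=p^{-1}e_j+c'v$ with $0\le c'\le1$. So each entry of $\mathbf X\Omega e_j=UO^T\Gamma^{1/2}e_j$ is at most $(1+p^{-1/2})/\sqrt n$ in absolute value. Since $a^T\mathbf X\Omega e_j=1$, Cauchy–Schwarz gives $\|a\|^2\ge(1-o(1))/\theta$.

Thus every selection of $\theta n$ rows, and every left inverse with $\theta n$ nonzeros per row, inflates each variance by at least about $1/\theta$. The exact filling has the same density and asymptotically loses nothing on average.

## 6 Penalized Regression

Exactness removes the effect of the mask on the correctness of the model for every penalized least squares method.

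**Theorem 10.** *Let $\mathbf W$ be exact, and put $Y'=\mathbf W\beta^*+\epsilon$. For any penalty $\phi$, the functions $\|Y-\mathbf Wb\|^2+\phi(b)$ and $\|Y'-\mathbf Wb\|^2+\phi(b)$ have the same minimizers. For the filling of Theorem 9 and $\rho>0$, the ridge estimator $\widehat\beta_\rho=(\mathbf W^T\mathbf W+\rho I)^{-1}\mathbf W^TY$ satisfies*

$$\mathbb E\|\widehat\beta_\rho-\beta^*\|^2\le(1+\eta)\max\{\sigma^2,\rho\|\beta^*\|^2\}\ \mathrm{tr}\big(K(\Omega+\lambda D)+\rho I\big)^{-1}.$$

*Proof.* By (1), $\mathbf W^TY=\mathbf W^TY'$, so the two functions differ by a constant. With $M=\mathbf W^T\mathbf W$, the ridge risk is therefore

$$\rho^2\|(M+\rho I)^{-1}\beta^*\|^2+\sigma^2\,\mathrm{tr}\,M(M+\rho I)^{-2}\le\max\{\sigma^2,\rho\|\beta^*\|^2\}\,\mathrm{tr}(M+\rho I)^{-1}.$$

Apply Theorem 8. □

## 7 Limits on any filling

The results in this section do not assume (A).

### 7.1 Variance

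**Theorem 11.** *Let $\eta\in(0,1]$. With probability at least $1-e^{-\eta^2\theta p/3h}$, every exact filling satisfies*

$$\mathrm{tr}(\Omega\mathbf W^T\mathbf W)\le(1+\eta)\theta p. \tag{10}$$

*On this event, if a fraction $f$ of the eigenvalues of $\Gamma$ are at least $\gamma>0$, then every exact filling has*

$$\bar\nu\ge1+\gamma f\Big(\frac f{(1+\eta)\theta}-1\Big). \tag{11}$$

*Proof.* Use the inner product $\langle a,b\rangle_\Omega=a^T\Omega b$. The vector $w_i^\circ$ of (2) is the orthogonal projection of $x_i$ onto the vectors supported on $S_i$. By (1),

$$\sum\|w_i\|_\Omega^2=\sum\langle w_i,x_i\rangle_\Omega=\sum\langle w_i,w_i^\circ\rangle_\Omega .$$

Consequently

$$\mathrm{tr}(\Omega\mathbf W^T\mathbf W)=\sum_i\|w_i^\circ\|_\Omega^2-\sum_i\|w_i-w_i^\circ\|_\Omega^2. \tag{12}$$

The first sum has independent terms in $[0,h]$ and mean $\mathrm{tr}(\Omega K(\Omega))=\mathbb E|S|=\theta p$. The scalar Chernoff bound gives (10).

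Rescale so that $\Omega=\Gamma$, and put $B=\Gamma^{1/2}\mathbf W^T\mathbf W\Gamma^{1/2}\preceq I$. Let $P$ be the projection onto the $fp$ eigenvectors in question. Then

$$p(\bar\nu-1)=\mathrm{tr}\,\Gamma(B^{-1}-I)\ge\gamma\,(\mathrm{tr}\,PB^{-1}-fp).$$

Cauchy–Schwarz gives $(fp)^2\le\mathrm{tr}(PB^{-1})\,\mathrm{tr}B$. Combining this with (10) proves (11). □

For orthogonal columns, $f=\gamma=1$ gives $\bar\nu\ge1/((1+\eta)\theta)$. So the factor $1/\theta$ in (9) is sharp.

The bound (10) is also nearly attained for general designs. If (A) holds with $\lambda\le\eta\lambda_{\min}(\Gamma)$, then $\Omega+\lambda D\preceq(1+\eta)\Omega$, and our filling has $\mathrm{tr}(\Omega\mathbf W^T\mathbf W)\ge\theta p/(1+\eta)^2$. By (12), any exact filling that nearly attains the bound is close to (2). In this sense (2) is the right normalization.

The gain over row deletion concerns coefficients and does not extend to prediction. Indeed, (10) forces

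$$\mathbb E\|\mathbf X(\widehat\beta-\beta^*)\|^2=\sigma^2\,\mathrm{tr}B^{-1}\ge\frac{\sigma^2p}{(1+\eta)\theta}.$$

**Corollary 12.** *For a sequence of designs with $n\to\infty$ and $h\log^5n\to0$, the following are equivalent.*

*(i) For all fixed $\theta\in(0,1)$ and $\zeta>0$, with probability tending to one there is an exact filling with $\bar\nu\le1+\zeta$.*

*(ii) For every fixed $\gamma>0$, the fraction of eigenvalues of $\Gamma$ that are at least $\gamma$ tends to zero.*

*Proof.* Under (ii), $d(\gamma)/p\to0$ for each $\gamma>0$. Apply (9) with $\delta=1/n$ and small fixed $\eta,\lambda$ to obtain (i).

If (ii) fails, then along a subsequence a fraction at least $f_0>0$ of the eigenvalues are at least some $\gamma>0$. Taking $\theta=f_0/4$ and $\eta=1$ in (11) gives $\bar\nu\ge1+\gamma f_0$ for every exact filling, with probability tending to one. So (i) fails. □

### 7.2 Existence

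If we ask only for unbiasedness, the threshold can be located sharply.

**Theorem 13.** *Let $\mathbf X$ have a density on $\mathbb R^{n\times p}$ and be independent of $Z$. Fix $\eta\in(0,1)$, and let $p\to\infty$ and $n/p\to\infty$. The probability that an exact filling exists tends to $0$ if $n\theta\le(1-\eta)p$, and to $1$ if $n\theta\ge(1+\eta)p$.*

*Proof.* In the first case, with probability tending to one the mask has $k<p^2$ ones. Fix such a mask. The pairs $(\mathbf W,E)$, where $\mathbf W$ is a filling of rank $p$ and $\mathbf W^TE=0$, form a set that is either empty or a smooth manifold of dimension $k+(n-p)p<np$. Every design with an exact filling equals $\mathbf W+E$ for such a pair. These designs therefore have Lebesgue measure zero.

In the second case, reserve the first $m=\lceil\eta n/4\rceil$ rows. For $j=1,\dots,p$ in turn, choose an unused reserved row $i_j$ with $Z_{i_jj}=1$. For large $n/p$, this fails with probability at most $p(1-\theta)^{m-p}\le pe^{-\eta p/8}$.

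Among the other rows, the number of ones in each column is binomial with mean at least $(1+\eta/3)p$ for large $n$. So with probability tending to one, every column has at least $p$ ones there. Almost surely any $p$ rows of $\mathbf X$ are independent. Hence these other rows satisfy the hypothesis on $B_j$ in Lemma 6, with $H=I$ and some finite $\kappa$.

Put a value $t>0$ in the positions $(i_j,j)$, and zeros elsewhere in the reserved rows. Those rows then have rank $p$, and their defect tends to zero as $t\to0$. For small $t$, Lemma 6 cancels it. □

**N.B.** Theorem 13 gives no variance bound. It shows that $\theta$ must be at least of order $p/n$ for designs with a density. For fixed $\eta$ and $\lambda$, Assumption (A) is within logarithmic factors of this whenever $h$ is within logarithmic factors of $p/n$. Whether the logarithms in (A) can be reduced is left open.
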